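# Identifying Branch-Specific, Asymptotically Affine Drift Fields on a Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional trends in phenotype or location must usually be inferred from the tips of a phylogeny. Under Brownian diffusion, a separate drift on every branch is not identifiable, and with contemporaneous tips and an unknown root even a shared drift is not. Here, we let every branch of a bifurcating tree carry its own multivariate diffusion, with a constant variance rate and a drift field that is affine plus an arbitrary smooth, rapidly decaying term. For root distributions of full support, we determine exactly when two such models produce the same tip distribution. Apart from the two branches at the root, ambiguity originates only in affine drifts and in drifts whose nonlinear part has a continuous rotational symmetry. In their absence, the tip distribution identifies the drift field and variance rate of every branch not touching the root, on every tree with at least three tips and for any sampling times. For a single trait with a shared drift in this class, contemporaneous tips identify the drift and the root distribution if and only if the drift is not affine. We also give conditions under which a shared drift can be estimated consistently from one set of tip values.

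## 1 Introduction

Comparative biology and phylogeography both ask which way a trait has been moving. The usual tools are Brownian diffusion (Felsenstein, 1985; Lemey et al., 2010) and the Ornstein–Uhlenbeck process (Hansen, 1997). Under these models, direction is hard to see. If all tips are sampled together, a trend can be absorbed into the root value, which is a standard argument for including fossils (Slater et al., 2012). Shifts on different branches can also compensate for one another (Ho and Ané, 2014; Bastide et al., 2017).

Gill et al. (2015) meet this problem when they give each branch its own drift vector. They show that the resulting model is not identifiable, and they restrict it by requiring one child of every branch to inherit its parent's drift. Every drift that ever appears must then survive to a tip. They regard this as a drawback, and they close by asking for other models in which drift varies and remains identifiable.

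For discrete characters there is a general answer. Chang (1996) allows a different Markov matrix on every branch and, under invertibility and a condition that labels the hidden states, recovers the model from the tip distribution. Extensions allow continuous observations but keep finitely many hidden states (Allman et al., 2009; Song et al., 2014). For a continuous hidden variable, Hu and Schennach (2008) assume a known normalization that labels its values. That is unavailable here, because an unknown trend is precisely an unknown relabeling of ancestral values. Boucher et al. (2018) fit nonlinear diffusions, including directional ones, on phylogenies, but we know of no counterpart of Chang's theorem for such processes.

We prove one for drift fields that are affine up to a rapidly decaying term. Theorem 1 describes all pairs of models with full-support root distributions that agree at the tips. It shows that the constant drifts of Gill et al. are a degenerate part of a much larger model. If no branch has a drift of one of two special kinds, then every branch away from the root is identifiable, with no inheritance rule and no serial sampling. Theorems 2 and 3 give the consequences for a shared drift.

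The proof examines tips that lie far from their ancestor. This is in the spirit of the high-velocity method of inverse scattering (Enss and Weder, 1995). Bridge formulas and ray transforms were used to recover gradient drifts from short-time transition densities by Albeverio et al. (1989) and Albeverio and Marinelli (2004). Caro and Ruiz (2023) treat a fixed-time problem for the Schrödinger equation. In those problems the starting state is known, whereas on a phylogeny it is hidden. Our main step sends two sister tips to infinity in directions whose pulls on their parent cancel. In that limit the hidden parent can be recovered by Laplace inversion.

## 2 Methods

Let $\tau$ be a rooted bifurcating tree with $N\ge3$ tips. Branch $i$ joins node $i$ to its parent $pa(i)$ and has length $t_i>0$. We call the two branches at the root *basal*. Node $i$ has a trait $Y_i\in\mathbb R^M$, and only the tip traits are observed. The root trait has an unknown distribution $\nu$. Unless we say otherwise, $\nu$ has full support, as the Gaussian root prior of Gill et al. does. Traits evolve conditionally independently along the branches.

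### 2.1 Drift Fields

A *diffusion* is a pair $\theta=(\Sigma,b)$, describing the process

$$dX_s=b(X_s)\,ds+\Sigma^{1/2}dW_s,\qquad b(x)=Ax+\mu+\beta(x).\tag{1}$$

Here $\Sigma$ is positive definite, the matrix $A$ and vector $\mu$ are arbitrary, and $\beta$ is a Schwartz vector field: it is smooth, and it and its derivatives decay faster than any power. On any given bounded region, such a drift can equal any smooth field on $\mathbb R^M$. We call $\theta$ *linear* if $\beta=0$. A *model* consists of $\nu$ and one diffusion $\theta_i$ for each branch.

Write $L=\frac12\operatorname{tr}(\Sigma\nabla^2)+b\cdot\nabla$ for the generator and $P_t$ for the transition kernel. Deleting $\beta$ leaves a generator $L_0$ whose transition density $g_t(x,\cdot)$ is normal with mean $E_tx+d_t$ and variance $V_t$, where

$$E_t=e^{tA},\qquad d_t=\int_0^tE_s\mu\,ds,\qquad V_t=\int_0^tE_s\Sigma E_s^\top ds.$$

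If $\Phi$ is an invertible affine map with linear part $D$, then $\Phi(X_s)$ follows the diffusion $\Phi\theta=(D\Sigma D^\top,\,Db\circ\Phi^{-1})$, which is again of the form (1).

### 2.2 Moving Frames

A constant trend disappears when it is viewed from a frame that moves with it. We now describe all drifts that can be hidden in this way. Call $k(x)=Bx+c$ an *infinitesimal isometry* if $B\Sigma+\Sigma B^\top=0$, and put

$$\operatorname{ad}k=[b,k]=(b\cdot\nabla)k-(k\cdot\nabla)b.$$

**Definition:** $\mathcal K(\theta)$ is the largest vector space of infinitesimal isometries that $\operatorname{ad}$ maps into itself. The diffusion $\theta$ is *rigid* if $\mathcal K(\theta)=\{0\}$. For $k\in\mathcal K(\theta)$, put $k_s=e^{s\operatorname{ad}}k$, and define invertible affine maps $F^k_s$ by $\partial_sF^k_s=k_s\circ F^k_s$ and $F^k_0=\mathrm{id}$.

A linear diffusion is never rigid, since $\mathcal K$ then contains all constant fields. In general, if $k\in\mathcal K$, then $[\beta,k]$ is both affine and Schwartz, so it vanishes. The flow of $k$ therefore preserves $\beta$. If $\beta\ne0$, this flow has a bounded orbit and is a rotation about a point, in coordinates where $\Sigma=I$.

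Thus a nonlinear diffusion is rigid unless $\beta$ has a continuous rotational symmetry. For $M=1$, rigid simply means nonlinear. Rotations are a familiar source of ambiguity for linear diffusions (Phillips, 1973; Guan et al., 2024).

### 2.3 Identifiability

**Theorem 1.** Consider models $(\nu,\theta_i)$ and $(\nu',\theta_i')$ of the form (1) on $\tau$, with $\nu$ and $\nu'$ of full support. They have the same tip distribution if and only if there are invertible affine maps $\Phi_i$ at the non-root nodes, equal to the identity at the tips, with the following properties.

**(a)** For the children $u,v$ of the root, $(\Phi_uY_u,\Phi_vY_v)$ has the distribution of $(Y'_u,Y'_v)$.

**(b)** For each nonbasal branch $i$, put $\theta^*=\Phi_i^{-1}\theta_i'$ and $\Psi=\Phi_i^{-1}\circ\Phi_{pa(i)}$. Then one of the following holds:

1. Both $\theta_i$ and $\theta^*$ are linear, $V_{t_i}=V^*_{t_i}$, and $E_{t_i}x+d_{t_i}=E^*_{t_i}\Psi(x)+d^*_{t_i}$ for all $x$.
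2. The diffusion $\theta_i$ is nonlinear, and for some $k\in\mathcal K(\theta_i)$ we have $\theta^*=(\Sigma_i,b_i+k)$ and $\Psi=(F^k_{t_i})^{-1}$.

We give the proof in the Appendix. When all drifts in both models are constant, the $\Phi_i$ are translations by vectors $c_i$. Condition (b) then reads $\Sigma_i'=\Sigma_i$ and $c_i-c_{pa(i)}=t_i(\mu_i'-\mu_i)$. This is the obstruction found by Gill et al.

On a rigid nonbasal branch, by contrast, (b) says that $\Phi_{pa(i)}=\Phi_i$ and $\theta_i'=\Phi_i\theta_i$. Induction from the tips gives the following.

**Corollary.** In the setting of Theorem 1, suppose every non-root internal node has at least one rigid child branch. Then the tip distribution determines:

- the joint distribution of all non-root traits;
- the transition kernel of every nonbasal branch;
- the pair $(\Sigma_i,b_i)$ on every rigid nonbasal branch.

The hypothesis concerns only the true model. The competing model may have any diffusions of the form (1). In particular, when all nonbasal branches are rigid, all $2N-4$ of their drift fields are identifiable.

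The basal branches must be excluded. Put the reversible diffusion $(2I,-x+\nabla\varphi)$ on both, with $\varphi$ Schwartz, and start it in equilibrium. If the two generators are multiplied by positive constants $\kappa_u$ and $\kappa_v$, the distribution of $(Y_u,Y_v)$ depends only on $\kappa_ut_u+\kappa_vt_v$. This is the pulley principle of Felsenstein (1981), and it holds even for rigid diffusions. Adding one outgroup tip makes every branch of the original tree nonbasal.

As in Chang's theorem, the tips also determine the topology.

**Proposition 1.** Suppose two models of the form (1), with full-support root distributions and on possibly different bifurcating trees, have the same tip distribution. Then the trees have the same unrooted topology.

## 3 Trends from Contemporaneous Tips

Call a model *shared* if all branches carry the same diffusion.

**Theorem 2.** Consider shared models of the form (1) on $\tau$. Either let $N\ge3$ and require root distributions of full support, or let $N\ge5$ and allow all root distributions, including point masses.

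**(a)** If $\theta$ is rigid, the tip distribution determines $\theta$ and $\nu$.

**(b)** If $\theta$ is not rigid and $\tau$ is ultrametric, the tip distribution does not determine $\theta$.

For example, take $M=1$ and $b(x)=\mu+\varepsilon e^{-x^2}$. At $\varepsilon=0$, contemporaneous tips cannot identify $\mu$. For every $\varepsilon\ne0$ they identify $\mu$ and the root distribution, although the size, shape and location of the bump are unknown. The bump acts as a landmark: in a moving frame it would move, and the drift would then depend on time.

## 4 Estimation from One Tree

A data set usually provides one draw from the tip distribution. For a shared model this can suffice. A *triplet* consists of three tips and a point strictly above their most recent common ancestor, called its *origin*. It spans a subtree with five edges. We give diffusions the Euclidean topology in $(\Sigma,A,\mu)$ and the Schwartz topology in $\beta$.

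**Theorem 3.** Let a shared rigid diffusion $\theta$ belong to a known compact set $\Theta$ of diffusions, and let the root distribution be fixed but arbitrary and unknown. Suppose the known trees $\tau_n$ contain a diverging number of triplets such that:

- no origin equals or is ancestral to another;
- all their edge lengths lie in a fixed compact subset of $(0,\infty)$.

Suppose also that the trees have bounded height, or that all eigenvalues of $A$ have negative real part. Then some estimator based on a single set of tip traits on $\tau_n$ converges to $\theta$ in probability.

The bounded-height case allows $A=0$, $\mu\neq0$ and ultrametric trees. It covers a radiation followed by many small clades, the starlike shape that Gill et al. describe for HIV-1.

## 5 Discussion

Gill et al. ask each node to pass its drift unchanged to one child. The Corollary asks instead that one child have a rigid drift field. Both children may then differ from their parent, and no drift needs to survive to a tip. For a single trait within the class (1), Brownian diffusion with drift and the Ornstein–Uhlenbeck process, attracting or repelling, are the only nonrigid diffusions. The familiar confounding of trend and ancestral state is therefore specific to these models.

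The results have limits. They give no rates, and estimation should be difficult when the nonlinearity is weak or seldom visited. Estimating a different field on every branch would require replicated traits. Our proof uses the affine form of the drift at infinity, and does not cover periodic or superlinear drifts or position-dependent variance rates. Finally, some restriction on time dependence is necessary. If drift may vary freely in time within a branch, adding to all lineages a smooth deterministic curve that vanishes at the sampling times leaves the tips unchanged.

## Appendix

## A Identifiability

We use standard properties of nondegenerate diffusions whose drift has bounded derivatives of all orders (Kunita, 1990; Lorenzi and Bertoldi, 2007):

- $P_t$ has a jointly continuous density $p_t(x,y)$.
- $P_t$ preserves the Schwartz class, on which $\partial_tP_t=LP_t=P_tL$.
- Bounded solutions of the two Kolmogorov equations have bounded spatial derivatives of every order, locally uniformly in positive time.

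Operator identities below are on the Schwartz class. We write $C_Ff=f\circ F$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Distant Endpoints

Fix $\theta$ and $t$, and put $w=p_t/g_t$. For $a\ne0$ we consider two limits as $R\to\infty$, each with a vector $\xi$ and a ray $\gamma$.

- **Forward:** $x$ is fixed, $y=y_0+Ra$, $\xi=E_t^\top V_t^{-1}a$ and $\gamma(r)=x+r\Sigma\xi$.
- **Backward:** $y$ is fixed, $x=x_0+Ra$, $\xi=-V_t^{-1}E_ta$ and $\gamma(r)=y-r\Sigma\xi$.

Thus $\xi$ is the coefficient of $R$ in $\nabla_x\log g_t$ or in $-\nabla_y\log g_t$, respectively. Every $\xi\ne0$ occurs in each case.

**Claim 1.** (a) $C^{-1}\le w\le C$ on $\mathbb R^{2M}$.

(b) In either limit, $\log w\to\int_0^\infty\beta(\gamma(r))\cdot\xi\,dr$.

(c) Suppose $\beta=\Sigma\nabla\varphi$ with $\varphi$ Schwartz, and put $U=e^{-\varphi}L_0e^{\varphi}$. In either limit,

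$$R\left(1-e^{\varphi(x)-\varphi(y)}w\right)\to\int_0^\infty U(\gamma(r))\,dr.$$

**Proof:** The bridge of the linear diffusion from $x$ to $y$ is $X=m+Z$, where

$$m(s)=E_sx+d_s+V_s\pi(s),\qquad \pi(s)=E_{t-s}^\top V_t^{-1}(y-E_tx-d_t),$$

and $Z$ is a centered Gaussian process. It solves

$$dX_s=\big(AX_s+\mu+\Sigma\pi(s)+\Sigma\pi^0_s\big)ds+\Sigma^{1/2}dW_s,\qquad \pi^0_s=-E_{t-s}^\top V_{t-s}^{-1}E_{t-s}Z_s.$$

We may use the same $(Z,W)$ for all $(x,y)$. Since $\mathbb E|\pi_s^0|\le C(t-s)^{-1/2}$, the variable

$$\zeta=1+\sup_s|Z_s|+\int_0^t|\pi_s^0|\,ds$$

is finite. By Fernique's theorem it has all exponential moments. Girsanov's theorem, conditioned on the endpoint, gives for almost every $y$

$$w=\mathbb Ee^{\Lambda},\qquad \Lambda=\int_0^t\beta\cdot\pi\,ds+\int_0^t\beta\cdot\pi^0ds+\int_0^t\beta^\top\Sigma^{-1/2}dW-\frac12\int_0^t\beta^\top\Sigma^{-1}\beta\,ds,\tag{2}$$

with $\beta$ evaluated at $X_s$.

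Put $\rho=1+|x|+|y|$. We first show that

$$\operatorname{Leb}\{s:|m(s)|\le r\}\le Cr/\rho\qquad(r\ge1).\tag{3}$$

The pair $(m,\pi)$ solves $\dot m=Am+\mu+\Sigma\pi$ and $\dot\pi=-A^\top\pi$. Hence $|\pi|,|\dot m|,|\ddot m|\le C\rho$, and for large $\rho$ we have $|m|+|\dot m|\ge c\rho$ throughout $[0,t]$. The bound (3) is trivial if $\rho$ is bounded or $r\ge c\rho/2$. Otherwise, split $[0,t]$ into a fixed number of intervals on which $\dot m$ varies by at most $c\rho/4$. If $|m|\le r$ somewhere in such an interval, the component of $\dot m$ in some fixed direction is at least $c\rho/4$ throughout it. That interval contributes at most $8r/(c\rho)$, which proves (3).

If $|X_s|\le r$, then $|m(s)|\le r+\zeta$. Summing (3) over dyadic radii gives, for each Schwartz function $f$,

$$\rho\int_0^t|f(X_s)|\,ds\le C_f\,\zeta.\tag{4}$$

So $\Lambda$ is a martingale term with bounded quadratic variation plus a term of size at most $C\zeta$. It follows that $\mathbb Ee^{2\Lambda}\le C$ and $\mathbb E\Lambda\ge-C$, uniformly in $(x,y)$. Since $\Lambda$ is continuous in probability in $(x,y)$, both sides of $w=\mathbb Ee^\Lambda$ are continuous, and the identity holds everywhere. The two moment bounds and Jensen's inequality give (a).

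For (b), write $m=m_0+R\omega$. In the forward limit, $\omega(s)=V_sE_{t-s}^\top V_t^{-1}a$. Thus $|\omega(s)|\ge cs$ and $\dot\omega(0)=\Sigma\xi$. On substituting $s=r/R$, we have almost surely

$$X_s\to\gamma(r),\qquad \pi(s)/R\to\xi,\qquad |X_s|\ge cr-C\zeta.\tag{5}$$

In the backward limit, the identity $V_t=V_{t-s}+E_{t-s}V_sE_{t-s}^\top$ gives $\omega(s)=-E_{t-s}^{-1}V_{t-s}\xi$. Then (5) holds with $s=t-r/R$.

By dominated convergence, the first term of $\Lambda$ tends to the integral in (b). The other three tend to zero in probability, because $|X_s|\to\infty$ for $0<s<t$. The bound on $\mathbb Ee^{2\Lambda}$ lets us take expectations.

For (c), Itô's formula turns (2) into

$$w=e^{\varphi(y)-\varphi(x)}\,\mathbb E\exp\Big(-\int_0^tU(X_s)\,ds\Big).$$

The function $U$ is Schwartz. By (4) and (5), $R\int_0^tU(X_s)ds$ is bounded by $C\zeta$ and converges to the stated integral. Dominated convergence finishes the proof. ∎

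**Claim 2.** $P_t$ is injective on bounded continuous functions and on finite signed measures.

**Proof:** We use the classical frequency argument for backward uniqueness (Bardos and Tartar, 1973). Choose coordinates with $\Sigma=I$. Let $u(s,\cdot)$ be $P_sf$, or the density of $\sigma P_s$, which is bounded by Claim 1(a). For $s>0$, the function $v=(1+|x|^2)^{-M-1}u$ solves

$$\partial_sv=\tfrac12\Delta v+h\cdot\nabla v+qv,$$

with $\nabla h$, $q$ and $\nabla q$ bounded. Put $n_0=\|v\|_2^2$ and $n_1=\|\nabla v\|_2^2$. The decay of $v$ and its derivatives permits integration by parts, which gives

$$\dot n_0=-n_1+O(n_0),\qquad \dot n_1=-\|\Delta v\|_2^2+O(n_0+n_1).$$

Since $n_1^2\le n_0\|\Delta v\|_2^2$, the derivative of $n_1/n_0$ is at most $C(1+n_1/n_0)$ while $n_0>0$. Thus $n_1/n_0$ stays bounded on finite intervals, and $\log n_0$ cannot reach $-\infty$ in finite time. If $u(t,\cdot)=0$, then $u(s,\cdot)=0$ for all $0<s<t$. Letting $s\to0$ gives $f=0$ or $\sigma=0$. ∎

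### A.2 A Single Branch

**Claim 3.** If $k\in\mathcal K(\theta)$ and $\theta'=(\Sigma,b+k)$, then $P'_s=C_{F_s^k}P_s$ for all $s\ge0$.

**Proof:** An infinitesimal isometry commutes with the second-order part of $L$, so $[L,k_r\cdot\nabla]=[b,k_r]\cdot\nabla=\dot k_r\cdot\nabla$. Therefore $P_{s-r}(k_r\cdot\nabla)P_r$ is constant in $r$, and $(k_s\cdot\nabla)P_s=P_s(k\cdot\nabla)$. The operators $T_s=C_{F^k_s}P_s$ then satisfy

$$\partial_sT_s=C_{F_s^k}(k_s\cdot\nabla+L)P_s=T_sL'.$$

Hence $T_rP'_{s-r}$ is constant in $r$, and $T_s=P_s'$. ∎

**Claim 4.** Let $\Phi$ be an invertible affine map. Then $P_t=C_\Phi P'_t$ if and only if one of the following holds:

1. Both diffusions are linear and $g_t(x,y)=g'_t(\Phi x,y)$.
2. The diffusion $\theta$ is nonlinear, and for some $k\in\mathcal K(\theta)$ we have $\theta'=(\Sigma,b+k)$ and $\Phi=(F^k_t)^{-1}$.

**Proof:** Sufficiency is immediate in the first case and follows from Claim 3 in the second. Suppose $P_t=C_\Phi P'_t$. By Claim 1(a), the polynomial $\log g_t(x,y)-\log g_t'(\Phi x,y)$ is bounded, hence constant. Both densities integrate to one in $y$, so

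$$g_t(x,y)=g_t'(\Phi x,y),\qquad w(x,y)=w'(\Phi x,y).\tag{6}$$

This settles the case $\beta=\beta'=0$. Assume from now on that they are not both zero.

*Step 1: $(\Sigma',\beta')=\kappa(\Sigma,\beta)$ for some $\kappa>0$.* By (6), the two backward limits have the same $\xi$, and

$$\int_0^\infty\beta(y-r\Sigma\xi)\cdot\xi\,dr=\int_0^\infty\beta'(y-r\Sigma'\xi)\cdot\xi\,dr.$$

Apply $(\Sigma\xi\cdot\nabla_y)(\Sigma'\xi\cdot\nabla_y)$. On each side one factor removes the integral. Taking Fourier transforms at frequency $z$ gives

$$(\Sigma'z\cdot\xi)\,(\hat\beta(z)\cdot\xi)=(\Sigma z\cdot\xi)\,(\hat\beta'(z)\cdot\xi)\qquad\text{for all }z,\xi.\tag{7}$$

If $\Sigma'=\kappa\Sigma$, this gives $\beta'=\kappa\beta$.

Suppose instead that the matrices are not proportional. Then $M\ge2$, and $\Sigma z$ and $\Sigma'z$ are linearly independent for a dense set of $z$. For such $z$, unique factorization of (7) as a polynomial in $\xi$ gives $\hat\beta=\chi\Sigma z$ and $\hat\beta'=\chi\Sigma'z$ for a scalar $\chi$. So $\Sigma^{-1}\beta=\Sigma'^{-1}\beta'$, and this field is curl-free. Write it as $\nabla\varphi$. Spheres are connected when $M\ge2$, so $\varphi$ has a single limit at infinity. After subtracting that limit, $\varphi$ is Schwartz.

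In the backward limit, $\varphi(x)$ and $\varphi(\Phi x)$ are $o(1/R)$. Claim 1(c) and (6) therefore give

$$\int_0^\infty U(y-r\Sigma\xi)\,dr=\int_0^\infty U'(y-r\Sigma'\xi)\,dr.$$

The same differentiation yields $\hat U(z)\Sigma'z=\hat U'(z)\Sigma z$, so $U=0$. Thus $L_0e^\varphi=0$, and $e^\varphi\to1$ at infinity. The strong maximum principle gives $\varphi=0$. Then $\beta=\beta'=0$, a contradiction.

*Step 2: the other endpoint.* Put $\tilde\theta=\Phi^{-1}\theta'$. By (6), $w(x,y)=\tilde w(x,\Phi^{-1}y)$, and the two forward limits have the same $\xi$. Repeating Step 1 with forward limits gives $(\tilde\Sigma,\tilde\beta)=\tilde\kappa(\Sigma,\beta)$. The number $J(\theta)=\sup_x\beta^\top\Sigma^{-1}\beta$ is unchanged by affine maps. It is multiplied by $\kappa$ when $(\Sigma,\beta)$ is. Therefore

$$(\Sigma',\beta')=(\tilde\Sigma,\tilde\beta)=\kappa(\Sigma,\beta),\qquad\kappa=J(\theta')/J(\theta).\tag{8}$$

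*Step 3: the affine part.* Let $\mathcal V$ be the space of affine fields $k$ that have an affine partner $\tilde k$ satisfying

$$P_t(k\cdot\nabla)=(\tilde k\cdot\nabla)P_t.$$

We have $P_tL'=\tilde LP_t$ and $P_tL=LP_t$. By (8), it follows that $b'-\kappa b\in\mathcal V$, with partner $\tilde b-\kappa b$. We now show that $\mathcal V\subset\mathcal K(\theta)$.

Let $k\in\mathcal V$, and let $G_s$ and $\tilde G_s$ be the affine flows of $k$ and $\tilde k$. The operator $C_{\tilde G_{s-r}}P_tC_{G_r}$ is constant in $r$, so $P_tC_{G_s}=C_{\tilde G_s}P_t$. If $P^{(s)}$ denotes the kernel of $G_s\theta$, this says

$$P_t(x,\cdot)=P_t^{(s)}(G_s\tilde G_s^{-1}x,\cdot).$$

Apply (8) to this pair. Its primed diffusion is $G_s\theta$, its tilde diffusion is $\tilde G_s\theta$, and the ratio of the values of $J$ is one. Hence both flows preserve $(\Sigma,\beta)$.

Differentiating at $s=0$ shows that $k$ and $\tilde k$ are infinitesimal isometries with $[\beta,k]=[\beta,\tilde k]=0$. So $[b,k]$ and $[b,\tilde k]$ are affine. They are partners, because $P_t[L,k\cdot\nabla]=[L,\tilde k\cdot\nabla]P_t$. Thus $\mathcal V$ is an $\operatorname{ad}$-invariant space of infinitesimal isometries, as required.

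*Step 4: the scale.* Put $k=b'-\kappa b$, so that $L'=\kappa(L+\kappa^{-1}k\cdot\nabla)$. Claim 3 gives $P'_t=C_FP_{\kappa t}$ with $F=F_{\kappa t}^{k/\kappa}$. Hence $P_t(x,\cdot)=P_{\kappa t}(F\Phi x,\cdot)$. The Gaussian parts agree, as in (6), so $V_t=V_{\kappa t}$. Since $V_s$ is strictly increasing, $\kappa=1$. Equality of the Gaussian means then gives $F\Phi=\mathrm{id}$. ∎

### A.3 A Hidden Parent

We will use a fact about exponential tilting. Let $\sigma$ be a finite measure with full support and all exponential moments, and let $\sigma_s$ be the probability measure proportional to $e^{s\cdot x}\sigma(dx)$. Then

$$\sigma_s\{|x|\le r\}\le\frac{e^{-|s|}\,\sigma(\mathbb R^M)}{\inf_{|u|=1}\sigma\{u\cdot x\ge r+1\}}\longrightarrow0\qquad\text{as }|s|\to\infty.\tag{9}$$

The infimum is positive by full support and compactness of the sphere. For $s$ in a bounded set, the measures $\sigma_s$ are tight.

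**Definition:** A Markov kernel is *admissible* if its density is $g(x,y)w(x,y)$, where:

- $g(x,\cdot)$ is normal with mean $Ex+d$ and variance $V$, with $E$ and $V$ invertible;
- $w$ is continuous and lies between two positive constants;
- for each $a\ne0$, $w(x,y+Ra)$ converges as $R\to\infty$ to a continuous function of $x$ alone.

By Claim 1, every branch kernel is admissible. Admissibility is preserved by invertible affine changes at either end.

**Definition:** A variable $Z\in\mathbb R^M$ is a *witness* for $X$ if:

- (W1) $\mathbb E[e^{-|Z|^2}\mid X=x]\to0$ as $|x|\to\infty$;
- (W2) the only bounded continuous $u$ with $\mathbb E[u(X)\mid Z]=0$ is $u=0$.

**Claim 5.** Let $X$ have full support, and let $Y_1,Y_2,Z$ be conditionally independent given $X$. Suppose the kernels $K_1,K_2$ from $X$ to $Y_1,Y_2$ are admissible and $Z$ is a witness. Make the same assumptions on primed variables. If $(Y_1,Y_2,Z)$ and $(Y_1',Y_2',Z')$ have the same distribution, then there is an invertible affine map $\Phi$ with $K_i=C_\Phi K_i'$ for $i=1,2$.

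**Proof:** Stack the Gaussian parameters into a $2M\times M$ matrix $E$, a vector $d$ and a block-diagonal matrix $V$. For $y=(y_1,y_2)$,

$$g_1(x,y_1)g_2(x,y_2)=e^{Q(y)}e^{x\cdot Sy}\psi(x),\qquad S=E^\top V^{-1},\qquad Q(y)=-\tfrac12y^\top V^{-1}y+y^\top V^{-1}d,$$

where $\psi$ is positive with Gaussian decay. The space $\mathcal N=\ker S$ projects isomorphically onto each of the two factors $\mathbb R^M$.

For bounded measurable $h\ge0$, put

$$\sigma^h(dx)=\mathbb E[h(Z);X\in dx],\qquad q_h(y)=\int g_1w_1\,g_2w_2\,d\sigma^h.$$

The functions $q_h$ and $q_h'$ are continuous densities of the same measure, so they agree everywhere.

*Step 1: $\mathcal N=\mathcal N'$.* Take $h(z)=e^{-|z|^2}$. Up to bounded factors, $q_h(Ra)/q_1(Ra)$ is the mean of $\mathbb E[h(Z)\mid X=x]$ under the tilt of $\psi\sigma^1$ by $RSa$. If $Sa=0$, this mean is a positive constant. Otherwise it tends to zero, by (9) and (W1). Thus the observed distribution determines $\mathcal N$.

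*Step 2: the Gaussian parts.* Let $0\ne a\in\mathcal N$. Both components of $a$ are nonzero, so admissibility and dominated convergence give

$$e^{-Q(y+Ra)}q_h(y+Ra)\longrightarrow\int e^{x\cdot Sy}\,\psi(x)\,\ell_a(x)\,\sigma^h(dx).\tag{10}$$

Here $\ell_a$, the product of the limits of $w_1$ and $w_2$, is continuous and lies between two positive constants.

For $h=1$, the limit in (10) is positive and finite in both models. The polynomial $R\mapsto(Q-Q')(y+Ra)$ therefore converges, and so it is constant. Its derivative at $R=0$ vanishes for every $y$, which gives

$$(V^{-1}-V'^{-1})a=0,\qquad a^\top(V^{-1}d-V'^{-1}d')=0\qquad(a\in\mathcal N).$$

The matrices are block diagonal and $\mathcal N$ projects onto both factors, so $V=V'$. Also, $\mathcal N^\perp$ is the range of $V^{-1}E$. Hence $E$ and $E'$ have the same range, and it contains $d-d'$. There is thus an invertible affine $\Phi$ with $Ex+d=E'\Phi(x)+d'$. Replace $X'$ by $\Phi^{-1}X'$, so that the two models have the same $Q$, $S$ and $\psi$.

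*Step 3: the kernels.* Fix $0\ne a\in\mathcal N$. Since $S$ is onto, (10) and uniqueness of Laplace transforms give

$$\sigma'^h=\lambda\,\sigma^h,\qquad\lambda=\ell_a/\ell_a'.$$

The function $\lambda$ is bounded and continuous, and it does not depend on $h$. For bounded continuous $f$, equality of $\mathbb E[f(Y_i)h(Z)]$ in the two models now reads

$$\int(K_if-\lambda K_i'f)\,d\sigma^h=0\qquad\text{for all }h.$$

By (W2), $K_if=\lambda K_i'f$. Taking $f=1$ gives $\lambda=1$, and so $K_i=K_i'$. ∎

### A.4 Peeling the Tree

**Proof of Theorem 1:** By Claim 4, condition (b) is equivalent to

$$\operatorname{law}(\Phi_iY_i\mid Y_{pa(i)}=x)=\operatorname{law}(Y_i'\mid Y'_{pa(i)}=\Phi_{pa(i)}x)\tag{11}$$

for every nonbasal branch $i$ and every $x$. Together with (a), this makes the family $(\Phi_iY_i)$ equal in distribution to $(Y_i')$. This proves sufficiency.

For necessity, we first find witnesses. Let $v$ and $j$ be nodes on opposite sides of the root, and let $Z$ be an invertible affine image of $Y_j$. By Claim 1(a), the kernels $H_v$ and $H_j$ from the root to these nodes are within constant factors of Gaussian kernels with invertible linear parts. In particular, $Y_v$ has full support.

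Given $Y_v=x$, the root distribution is within constant factors of an exponential tilt of a fixed full-support measure, with a parameter that diverges as $|x|\to\infty$. By (9), its mass leaves every compact set. The conditional mean of $e^{-|Z|^2}$ given the root vanishes at infinity, so (W1) holds.

If $\mathbb E[u(Y_v)\mid Z]=0$, then $H_j$ annihilates the signed measure $(H_vu)\,\nu$. By Claim 2 that measure is zero. Continuity and full support give $H_vu=0$, and Claim 2 then gives $u=0$. So (W2) holds, and $Z$ is a witness for $Y_v$.

We now traverse the tree in postorder. We maintain a pruned tree, with leaf set $\mathcal L$, for which

$$(\Phi_iY_i)_{i\in\mathcal L}\ \overset{d}{=}\ (Y_i')_{i\in\mathcal L}.\tag{12}$$

Initially $\mathcal L$ is the set of tips and each $\Phi_i$ is the identity. If $|\mathcal L|>2$, some non-root node $v$ has both children $i_1,i_2$ in $\mathcal L$. Choose $j\in\mathcal L$ on the other side of the root. Apply Claim 5 with hidden variable $Y_v$, views $\Phi_{i_1}Y_{i_1}$ and $\Phi_{i_2}Y_{i_2}$, and witness $\Phi_jY_j$. It produces a map $\Phi_v$ for which (11) holds on both child branches.

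Let $h$ be a bounded function of the coordinates in (12) other than $i_1,i_2$. The measures $\mathbb E[h;\Phi_vY_v\in\cdot\,]$ and $\mathbb E[h;Y_v'\in\cdot\,]$, computed in the respective models, have the same image under the primed kernel of branch $i_1$. By Claim 2 they are equal. So (12) persists when $i_1,i_2$ are replaced by $v$.

The traversal ends with the two children of the root. At that point (12) is (a), and (11) holds on every nonbasal branch. ∎

**Proof of Proposition 1:** Quartets determine an unrooted bifurcating tree (Semple and Steel, 2003), so we restrict both trees to four tips. The induced roots have full support. The induced kernels are within constant factors of Gaussian kernels with invertible linear parts.

Label the tips so that 1 and 2 share a parent in the first rooted quartet. Choose a nonzero $a$ in the space $\mathcal N$ of their two Gaussian kernels, and condition on $(Y_1,Y_2)=Ra$. Call a node *tight* if its conditional distributions for $R\ge0$ form a tight family. In the first model, the conditional distribution of the parent is bounded by a multiple of a fixed probability measure. So tips 3 and 4 are tight. The tip densities are continuous and positive, so these tips are tight in the second model too.

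In the second model, take any node other than 1 and 2. Given its neighbors $u$, its distribution is within constant factors of a tilt of a fixed full-support measure by $\sum_uB_uY_u$, where each $B_u$ is invertible. By (9), the node is tight exactly when this sum is. This gives two rules:

- A node whose neighbors are all tight is tight.
- If a node and all but one of its neighbors are tight, then so is the last neighbor.

Suppose the second quartet does not have the split $12|34$. Then the paths from tips 3 and 4 first meet different nodes of degree three. By the second rule, both nodes are tight. If the root lies between them, it is tight by the first rule. The second rule now makes tips 1 and 2 tight, contradicting $a\ne0$. ∎

### A.5 Shared Diffusions

**Proof of Theorem 2:** (a) Suppose first that the root distributions have full support. Since $N\ge3$, some tip branch is nonbasal, and Theorem 1 gives $\theta'=\theta$ on it. If $N\ge5$ and the root distributions are arbitrary, one child of the root has at least three descendant tips. Its trait has a positive density in both models, so the same argument applies to its subtree. In either case, a tip at depth $T$ has distribution $\nu P_T=\nu'P_T$, and Claim 2 gives $\nu=\nu'$.

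(b) Take $0\ne k\in\mathcal K(\theta)$, and put $\theta'=(\Sigma,b+k)$ and $F_s=F_s^k$. Claim 3 and the semigroup property give $P'_tC_{F_s}P_s=C_{F_{s+t}}P_tP_s$. Cancelling $P_s$ by Claim 2, we obtain $P_t'C_{F_s}=C_{F_{s+t}}P_t$.

Let $s_i$ be the age of node $i$. This identity says that if $(Y_i')$ evolves under $\theta'$, then $(F_{s_i}Y_i')$ evolves under $\theta$. The two families agree at the tips, where $s_i=0$. It remains to take for $\nu'$ the image of $\nu$ under $F_T^{-1}$, where $T$ is the age of the root. ∎

**Proof of Theorem 3:** Let $\Pi(\theta,l,\sigma)$ be the tip distribution of a triplet with edge lengths $l$ and origin distribution $\sigma$. Let $d_{BL}$ be the bounded Lipschitz distance. Gronwall's inequality shows that $\Pi$ is jointly continuous. It also gives

$$|X_0|\le C\Big(1+|X_s|+\sup_{r\le s}|W_r|\Big),$$

uniformly over $\Theta$ and bounded $s$. Hence, if a family of these tip distributions is tight, so is the family of their origin distributions.

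Fix a compact set $\mathcal C$ of distributions and a neighborhood $O$ of $\theta$. We claim that there is $\delta>0$ such that

$$d_{BL}\big(\Pi(\theta',l,\sigma'),\Pi(\theta,l,\sigma)\big)<\delta\quad\Longrightarrow\quad\theta'\in O\tag{13}$$

for all $\theta'\in\Theta$, all $\sigma\in\mathcal C$, all $\sigma'$ and all permitted $l$. Otherwise, tightness and compactness give a subsequential limit with $\Pi(\theta',l,\sigma')=\Pi(\theta,l,\sigma)$ and $\theta'\ne\theta$. The trait at the most recent common ancestor of a triplet has a positive density, so this contradicts Theorem 2(a).

By the pigeonhole principle, we can retain a diverging number of triplets whose length vectors are within $o(1)$ of a common vector $l_n$. Let $\hat\Pi_n$ be the empirical distribution of their tip traits, and $\sigma_n$ that of their origin traits.

Under either hypothesis of the theorem, the origin traits are uniformly tight. Indeed, $\beta$ is bounded, so they differ from those of the linear diffusion by a uniformly bounded amount. By Markov's inequality, for each $\varepsilon>0$ there is a compact set $\mathcal C$ that contains $\sigma_n$ with probability at least $1-\varepsilon$, for every $n$.

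Given the origin traits, the triplets are independent. Chebyshev's inequality, tightness and the continuity of $\Pi$ give $d_{BL}(\hat\Pi_n,\Pi(\theta,l_n,\sigma_n))\to0$ in probability. From a countable dense set of pairs $(\theta',\sigma')$ with $\theta'\in\Theta$, choose $(\hat\theta_n,\hat\sigma_n)$ to minimize $d_{BL}(\hat\Pi_n,\Pi(\theta',l_n,\sigma'))$ to within $1/n$. The triangle inequality and (13) give $\hat\theta_n\to\theta$ in probability. ∎
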